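# On the Choice of the Kernel for Function Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random element of a metric space and let $Y$ be a binary label. Abraham, Biau and Cadre proved that the moving window rule is consistent under an entropy condition, provided that the ball averages of the regression function converge to it in probability. We determine how far this theorem extends to other nonincreasing kernels. It remains true if and only if the kernel has bounded support and jumps to zero at the end of it. For kernels that vanish to finite order, such as Epanechnikov's, it fails, but it is restored when the smoothing factor is multiplied by a uniform random number. For the Gaussian kernel, and for the $C^\infty$ bump kernel, no choice of smoothing factor restores it. For each of these two kernels and each $\varepsilon>0$, we construct a compact subset of $L_2$ on which the moving window rule is universally strongly consistent, together with a distribution of Bayes risk zero for which the kernel rule has asymptotic error at least $1/2-\varepsilon$, even with a data-dependent smoothing factor.

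*Index Terms* — Classification, kernel rule, consistency, differentiation of measures, Gaussian kernel.

*AMS Classification*: 62G08, 62H30, 28A15.

## 1 Introduction

Curves are often classified by a vote among the training curves, in which each voter is weighted by a decreasing function of its distance to the new observation. In finite dimension, the shape of this function is considered a minor matter. The aim of this paper is to show that in a function space it can decide whether the rule is consistent.

Let $(\mathcal F,\rho)$ be a metric space, with closed balls $B_{x,h}$ and open balls $S_{x,h}$. Let $(X,Y)$ take values in $\mathcal F\times\{0,1\}$. We write $\mu$ for the distribution of $X$, $\eta(x)=\mathbf P\{Y=1|X=x\}$ for the regression function and $L^*$ for the Bayes risk.

A *kernel* is a nonincreasing function $K:[0,\infty)\to[0,1]$ with $K(0)=K(0+)=1$. When its support is bounded, we normalize it so that $\sup\{t:K(t)>0\}=1$. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and a smoothing factor $h>0$, the *kernel rule* is

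$$
g_{n,h}(x)=\begin{cases}0&\text{if }\sum_{i=1}^n(1-2Y_i)K\big(\rho(x,X_i)/h\big)\ge0\\ 1&\text{otherwise.}\end{cases}\tag{1.1}
$$

Its probability of error given the data is denoted by $L_n(h)$. The rule is *consistent* along $(h_n)$ if $\mathbf EL_n(h_n)\to L^*$, and *strongly consistent* if $L_n(h_n)\to L^*$ almost surely. The choice $K=\mathbf 1_{[0,1]}$ gives the *moving window rule*.

In $\mathbb R^d$, the conditions $h_n\to0$ and $nh_n^d\to\infty$ give strong consistency for every distribution, with the window, Epanechnikov and Gaussian kernels alike (Devroye and Krzyżak [5]; see [4], Chapter 10). In a metric space, Abraham, Biau and Cadre [1] work under two assumptions.

**(H1)** There are totally bounded sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ whose union has $\mu$-measure one.

**(H2)** The averages $A_h\eta(x)=\mu(B_{x,h})^{-1}\int_{B_{x,h}}\eta\,d\mu$ converge to $\eta(x)$ in $\mu$-probability as $h\to0$.

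Let $\mathcal N_k(h)$ be the least number of open balls of radius $h$ that cover $\mathcal F_k$. Call $(h_n)$ *admissible* if $h_n\to0$ and $\mathcal N_k(h_n/2)/n\to0$ for each $k$. Such sequences always exist. Theorem 3.1 of [1] and a special case of its Theorem 3.2 read as follows.

**Theorem 1.1** ([1]) *Under* (H1) *and* (H2), *the moving window rule is consistent along every admissible sequence. If moreover $\mathcal F_1=\mathcal F$, it is strongly consistent whenever $h_n\to0$ and $\mathcal N_1(h_n/2)^2(\log n)/n\to0$.*

Smoother kernels are mentioned in [1] and left aside. Forzani, Fraiman and Llop [8] treat kernels lying between two positive multiples of the window, under a differentiation condition. Ferraty and Vieu [7] allow kernels that vanish continuously, with a continuous regression function and an extra condition on small ball probabilities.

Since every kernel is a mixture of windows, one might expect Theorem 1.1 to extend at once. The difficulty is that the effective weights of the mixture depend on $x$, whereas (H2) controls one radius at a time. The gap between convergence in probability and almost everywhere was recently exploited by Pestov [10], who showed that the former does not imply consistency of the nearest neighbor rule (compare Cérou and Guyader [2]). For Gaussian measures on a Hilbert space, the two modes of differentiation hold for all bounded functions under the same spectral condition (Wang, Yu, Zhang, Zhang and Zhao [13]). Rules of a different type are consistent in every separable metric space (Györfi and Weiss [9]). To our knowledge, it was not known whether the Epanechnikov or the Gaussian kernel can be used in Theorem 1.1.

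We show in Section 2 that neither can, even on compact subsets of $L_2$ where (H2) holds for *every* distribution. For the Gaussian kernel, all smoothing factors fail simultaneously. In Section 3 we characterize the kernels for which the first assertion of Theorem 1.1 holds, and we prove that a random smoothing factor restores consistency for kernels that vanish to finite order. Under a regularity assumption on $K$, these are the only kernels for which (H1) and (H2) guarantee that some sequence of smoothing factors works. Proofs are given in Section 4.

## 2 Non-consistency of smooth kernel rules

**Preliminaries** We say that a kernel $K$ is

- *abrupt* if its support is bounded and $K(1-)>0$;
- *heavy-tailed* if $K(2t)\ge cK(t)$ for some $c>0$ and all $t$;
- *flat* if, for every $\theta\in(0,1)$, the following limit is zero:

$$
\lim_{u\downarrow0}\frac{K(1-\theta u)}{K(1-u)}\ \text{ (bounded support)},\qquad \lim_{t\to\infty}\frac{K(t/\theta)}{K(t)}\ \text{ (unbounded support)}.\tag{2.1}
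$$

The Gaussian kernel $e^{-t^2}$, the kernel $e^{-t}$ and the bump kernel $e^{-t^2/(1-t^2)}\mathbf 1_{\{t<1\}}$ are flat.

By a *differentiation set* we mean a compact subset $\mathcal F$ of $L_2(\mathbb R)$ such that (H2) holds for every distribution on $\mathcal F\times\{0,1\}$. By Theorem 1.1, the moving window rule is universally strongly consistent on such a set when $h_n\to0$ slowly enough, at a speed depending only on $\mathcal F$. All our examples can be moved isometrically into $L_2[0,1]$, or into $C[0,1]$ with the supremum norm.

**Theorem 2.1** [FLAT KERNELS] *Let $K$ be flat and $\pi\in(0,1)$. There are a differentiation set, a distribution on it with $\mathbf P\{Y=0\}=\pi$ and $L^*=0$, and a constant $h^*>0$ such that, conditionally on $Y=1$ and with probability tending to one,*

$$
g_{n,h}(X)=0\quad\text{simultaneously for all }h\in(0,h^*).
$$

*If $\pi>1/2$, one can take $h^*=\infty$.*

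For small $\pi$, the asymptotic error is thus close to one along every sequence $h_n\to0$. For $\pi$ slightly above $1/2$, it is at least $1-\pi$ however $h$ is selected, even as a function of the data and of $X$. The proof shows that the wrong label wins by a strict majority unless all the weights in (1.1) vanish.

**Theorem 2.2** [KERNELS WITHOUT A FINAL JUMP] *Let $K$ be neither abrupt nor heavy-tailed, and let $\pi\in(0,1)$. There are a differentiation set and a distribution on it, with $\mathbf P\{Y=0\}=\pi$ and $L^*=0$, having the following property. For every positive sequence $a_n\to0$, there is a sequence $h_n\to0$ with $h_n\ge a_n$ and*

$$
\liminf_{n\to\infty}\mathbf EL_n(h_n)\ge1-\pi .
$$

Heavy-tailed kernels fail for the elementary reason that they do not localize. We record this for completeness.

**Proposition 2.1** *If $K$ is heavy-tailed and $\pi\in(1/2,1)$, the conclusion of Theorem 2.1 holds with $h^*=\infty$.*

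**Example** Both theorems rest on one construction. As in the counterexamples that go back to Preiss [11] (see also [2], [3]), light atoms are placed closer to a cluster than most points of the cluster are to each other.

The integers $l\ge1$, called *levels*, are grouped into consecutive finite blocks $J_1,J_2,\dots$, and $e_m=\max J_m$. For $l\in J_m$, put

$$
\varepsilon_l=\pi2^{-m-1},\qquad N_l=\lceil16/\varepsilon_l\rceil .
$$

Level $l$ has an alphabet made of $N_l$ disjoint *arms*. The $i$-th arm contains $M_l^{\,i}$ letters, where $M_l\ge2$ is an integer. The level also has radii

$$
d_{l+1}<r_{l,1}<s_{l,1}\le r_{l,2}<s_{l,2}\le\dots\le r_{l,N_l}<s_{l,N_l}=d_l,\tag{2.2}
$$

with $d_l\to0$. We require that, for every $m$,

$$
\sum_{l\in J_m}\beta_l\le d_{e_m}^2,\qquad\text{where }\ \beta_l=d_l^2-s_{l,1}^2+\sum_{i=1}^{N_l}(s_{l,i}^2-r_{l,i}^2).\tag{2.3}
$$

The blocks, the radii and the $M_l$ will be chosen according to $K$.

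A *word* is a finite or infinite sequence whose $l$-th letter belongs to the alphabet of level $l$. A *node of level $l$* is a word $u$ of length $l-1$. For each such node we reserve the following subsets of $\mathbb R$, disjoint from each other and from those of all other nodes:

- a translate $I^u$ of $[s_{l,1}^2,d_l^2]$, in which $I_i^u$ denotes the image of $[s_{l,i}^2,d_l^2]$;
- for each arm $i$, a set $G_i^u$ of Lebesgue measure $s_{l,i}^2-r_{l,i}^2$;
- for each letter $a$ of arm $i$, a set $P_a^u$ of measure $r_{l,i}^2-d_{l+1}^2$.

For $a$ in arm $i$, let

$$
T_a^u=I_i^u\cup G_i^u\cup P_a^u,\qquad H^u=I^u\cup\bigcup_jG_j^u .
$$

These sets have measures $d_l^2-d_{l+1}^2$ and $\beta_l$. For a word $w$, let $T(w)$ be the union of the sets $T_{w_l}^{w_1\cdots w_{l-1}}$ over all positions $l$ of $w$.

A *path* is an infinite word $w$. Its set is $T(w)$, which has measure $d_1^2$. A *hub of generation $m$* is a word $w$ of length $e_m-1$. By (2.3), the union

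$$
T(w)\cup\bigcup_{l\in J_m}H^{w_1\cdots w_{l-1}}
$$

has measure at most $d_1^2$. The set of the hub is this union, completed to measure $d_1^2$ by a piece used nowhere else.

We identify a path or hub whose set is $V$ with the function $2^{-1/2}\mathbf 1_V$, and we let $\mathcal F\subset L_2(\mathbb R)$ consist of all these functions. Two points with sets $V$ and $V'$ are at squared distance

$$
d_1^2-|V\cap V'|.\tag{2.4}
$$

To define the distribution, draw a random path with independent letters, choosing at each level a uniform arm and then a uniform letter in that arm. Independently, let $Y=0$ with probability $\pi$. If $Y=1$, then $X$ is the path. If $Y=0$, choose $m$ independently with probability $2^{-m}$, and let $X$ be the hub of generation $m$ that is a prefix of the path. Clearly $L^*=0$.

Seen from a path whose $l$-th letter is in arm $i$, many hubs appear at distance $r_{l,i}$, while most of the competing paths appear only at distance $s_{l,i}$ or more. A window of radius $h$ separates these two distances for at most one arm. A kernel that falls steeply from $r_{l,i}/h$ to $s_{l,i}/h$ for every $i$ separates them for all arms at once.

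## 3 Consistent classification with general kernels

### 3.1 Notation and assumptions

We return to an arbitrary metric space. A kernel is *of finite order* if its support is bounded and, for some $c>0$,

$$
K(1-u/2)\ge cK(1-u)\quad\text{for all }u\in(0,1].\tag{3.1}
$$

No continuity is required. For one statement only, we exclude oscillating kernels by the following assumption.

**(H3)** The limit (2.1) exists for every $\theta\in(0,1)$.

Under (H3), the limit is a monotone multiplicative function of $\theta$, so it vanishes for all $\theta$ or for none. A kernel satisfying (H3) is therefore flat, heavy-tailed or of finite order.

### 3.2 Examples

- The window and the truncated Gaussian kernel $e^{-t^2}\mathbf 1_{\{t\le1\}}$ are abrupt. Every abrupt kernel is of finite order.
- The kernels $(1-t^a)_+^b$ with $a,b>0$ are of finite order but not abrupt. They include the triangular, Epanechnikov, biweight and tricube kernels.
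- The kernels $\exp(-t^a)$ with $a>0$ and the bump kernel are flat.
- The kernels $(1+t^2)^{-a}$ with $a>0$ are heavy-tailed.

All these kernels satisfy (H3).

### 3.3 Results

**Theorem 3.1** [CHARACTERIZATION] *For a kernel $K$, the following are equivalent.*

(i) *In every metric space and for every distribution satisfying* (H1) *and* (H2), *the rule* (1.1) *is consistent along every admissible sequence.*

(ii) *$K$ is abrupt.*

The sufficiency of (ii) is essentially known (see [1], [8]), and we include its short proof. The new part is its necessity. The next result shows that, for kernels of finite order, the bad smoothing factors of Theorem 2.2 are rare.

**Theorem 3.2** [RANDOM SMOOTHING FACTOR] *Let $K$ be of finite order. Assume* (H1) *and* (H2), *and let $(h_n)$ be admissible. Then, for all $1<\lambda_0<\lambda_1$,*

$$
\lim_{n\to\infty}\int_{\lambda_0}^{\lambda_1}\big(\mathbf EL_n(\lambda h_n)-L^*\big)\,d\lambda=0 .
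$$

*In other words, the rule is consistent when $h_n$ is multiplied by an independent uniform random variable on $[\lambda_0,\lambda_1]$.*

Theorem 3.2, Theorem 2.1 and Proposition 2.1 together give a second characterization.

**Corollary 3.1** *Let $K$ satisfy* (H3). *Then $K$ is of finite order if and only if, for every metric space and every distribution satisfying* (H1) *and* (H2), *the rule* (1.1) *is consistent along some sequence of smoothing factors.*

**Remark 1** The examples of Section 2 are built for a given kernel. They show what (H1) and (H2) can guarantee, and say nothing about any particular stochastic process. We do not know an analogue of Corollary 3.1 without (H3). Theorem 3.1 does not need this assumption.

## 4 Proofs

### 4.1 Preliminary results

The first three lemmas concern the construction of Section 2. Let $u$ be a node of level $l\in J_m$. A point of $\mathcal F$ *passes through* $u$ if $u$ is a prefix of its word, possibly the whole word. Such a point is *central at $u$* if it is a hub of generation $m$. Otherwise it is *ordinary at $u$*. An ordinary point is a path or a hub of a later generation, so it has an $l$-th letter and hence an arm at $u$.

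Distinct points have distinct words. We say that they *split* at their longest common prefix.

**Lemma 4.1** *Let $z$ and $z'$ split at a node $u$ of level $l$.*

(a) *If both are ordinary, with arms $i$ and $j$, then $\rho(z,z')=r_{l,i}$ when $i=j$, and $\rho(z,z')=s_{l,\max(i,j)}$ otherwise.*

(b) *If $z$ is ordinary with arm $i$ and $z'$ is central, then $\rho(z,z')=r_{l,i}$.*

(c) *If both are central, then $0<\rho(z,z')\le r_{l,1}$, and the set of all points central at $u$ has diameter $\rho(z,z')$.*

*In particular, the points passing through $u$ form a set of diameter at most $d_l$.*

**Proof** In cases (a) and (b), the two sets intersect in $T(u)$, of measure $d_1^2-d_l^2$, and in one further piece. For two ordinary points in different arms, this piece is $I^u_{\max(i,j)}$. Otherwise it is $I_i^u\cup G_i^u$, of measure $d_l^2-r_{l,i}^2$. Now apply (2.4).

In case (c), the intersection is the union of $T(u)$ and of the sets $H^v$, where $v$ ranges over the prefixes of $u$ with level in $J_m$. It is contained in the set of every point central at $u$. Its measure is at least $d_1^2-d_l^2+\beta_l\ge d_1^2-r_{l,1}^2$. The distance is positive because the two points contain different pieces $P_a^u$. ■

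**Lemma 4.2** *$\mathcal F$ is a differentiation set.*

**Proof** Any sequence of distinct points has a subsequence whose words converge letter by letter to a path. By Lemma 4.1 this subsequence converges, so $\mathcal F$ is compact.

We claim that every ball $B_{z,h}$ of $\mathcal F$ is covered by four sets of diameter at most $h$. This is clear if $h\ge d_1$, so let $d_{l+1}\le h<d_l$.

The first set consists of $z$ and of the points $z'$ of the ball for which $(z,z')$ is in case (c). If there are such points, they are all central, together with $z$, at the shortest of their splitting nodes. Hence this set has diameter at most $h$. By (a) and (b), every other point of the ball splits from $z$ at a level at least $l$.

Those that split at a level greater than $l$ form the second set, of diameter at most $d_{l+1}$. If any points remain, they split from $z$ at the same node $u$ of level $l$, and there is a largest $i$ with $r_{l,i}\le h$. Each of them is central at $u$ or has an arm at most $i$. The points that are central at $u$ or have arm $i$ at $u$ form a set of diameter at most $r_{l,i}$. So do the points with a smaller arm at $u$, since $s_{l,j}\le r_{l,i}$ for $j<i$. This proves the claim.

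We conclude by the covering argument of Devroye and Wagner [6] and Spiegelman and Sacks [12]. Let $\mu$ be any probability measure on $\mathcal F$. A closed set $D$ of diameter at most $h$ satisfies $\int_D\mu(B_{x,h})^{-1}\mu(dx)\le1$. Thus, by Fubini's theorem,

$$
\int|A_hf|\,d\mu\le\int|f(z)|\int_{B_{z,h}}\frac{\mu(dx)}{\mu(B_{x,h})}\,\mu(dz)\le4\int|f|\,d\mu .
$$

Continuous functions are dense in $L_1(\mu)$ and satisfy $A_hf\to f$ in $L_1(\mu)$. The same convergence therefore holds for every integrable $f$. ■

For a path $x$, let $C_l(x)$ be the set of points passing through $x_1\cdots x_{l-1}$, and let $E_l(x)=C_l(x)\setminus C_{l+1}(x)$. Let $p_l(x)$ be the probability that the random path belongs to $C_l(x)$, and put $\underline p_l=\min_xp_l(x)$. If $x_l$ is in arm $i$, write $r_l(x)=r_{l,i}$ and $s_l(x)=s_{l,i}$. Then

$$
\mu(C_l(x))\le p_l(x),\qquad p_{l+1}(x)=\frac{p_l(x)}{N_lM_l^{\,i}}.\tag{4.1}
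$$

**Lemma 4.3** *All points of $E_l(x)$ are at distance at least $r_l(x)$ from $x$. Moreover:*

(a) *those that are central at $x_1\cdots x_{l-1}$ have label $0$, lie at distance $r_l(x)$, and have mass at least $\varepsilon_lp_l(x)$;*

(b) *the paths of $E_l(x)$ in the same arm as $x$ lie at distance $r_l(x)$ and have mass at most $\varepsilon_lp_l(x)/16$;*

(c) *the other paths of $E_l(x)$ lie at distance at least $s_l(x)$.*

**Proof** The distances are given by Lemma 4.1. If $l\in J_m$, the mass in (a) is at least $\pi2^{-m}(p_l-p_{l+1})\ge\varepsilon_lp_l$. The mass in (b) is at most $p_l/N_l$. ■

The next two lemmas serve for the positive results. Under (H1), $\mu$ is carried by a separable set, and all balls centered at $\mu$-almost any point have positive mass. At such a point, put

$$
Z_h(x)=\int K\big(\rho(x,y)/h\big)\mu(dy),\qquad \eta_h(x)=\frac1{Z_h(x)}\int\eta(y)K\big(\rho(x,y)/h\big)\mu(dy).
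$$

The following bound is the variance argument of [1].

**Lemma 4.4** *Assume* (H1). *If $b>0$ and $K\ge c>0$ on $[0,b/h)$, then for every $k$,*

$$
\mathbf EL_n(h)-L^*\le2\int|\eta_h-\eta|\,d\mu+\Big(\frac{\mathcal N_k(b/2)}{cn}\Big)^{1/2}+\mu(\mathcal F_k^c).
$$

**Proof** Let $\zeta(x)=(nZ_h(x))^{-1}\sum_i(2Y_i-1)K(\rho(x,X_i)/h)$. Wherever $g_{n,h}$ differs from the Bayes rule, we have $|2\eta-1|\le|\zeta-(2\eta-1)|$. Hence

$$
L_n(h)-L^*\le\int\min\big(1,|\zeta-(2\eta-1)|\big)\,d\mu .
$$

The mean of $\zeta(x)$ is $2\eta_h(x)-1$. Its variance is at most $1/(nZ_h(x))\le1/(cn\mu(S_{x,b}))$. An open ball of radius $b/2$ that contains $x$ is included in $S_{x,b}$, so $\int_{\mathcal F_k}\mu(S_{x,b})^{-1}\mu(dx)\le\mathcal N_k(b/2)$. Jensen's inequality completes the proof. ■

The last lemma says that, when the smoothing factor is random, the radius effectively used by a kernel of finite order cannot concentrate on a small set. It is essential that the bound does not depend on the function $\varphi$, which will describe the masses of the balls.

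**Lemma 4.5** *Let $\nu$ be a probability measure on $[0,\infty)$ with $\nu[0,2u)\le C\nu[0,u)$ for all $u>0$. Let $\varphi:\mathbb R\to(0,\infty)$ be nondecreasing, and put $\Phi(z)=\int\varphi(z-u)\nu(du)$. If $I$ is a bounded interval and $f:\mathbb R\to[0,1]$ is measurable and vanishes outside $I$, then*

$$
\int_I\frac1{\Phi(z)}\int f(z-u)\varphi(z-u)\,\nu(du)\,dz\le C'\Big(|I|\int_If\Big)^{1/2},
$$

*where $C'$ depends only on $C$.*

**Proof** The left-hand side equals $\int_If(r)w(r)\,dr$, where

$$
w(r)=\int\mathbf 1_{\{r+u\in I\}}\frac{\varphi(r)}{\Phi(r+u)}\,\nu(du).
$$

By the Cauchy–Schwarz inequality, it suffices to prove that $\|w\|_{L_2(I)}\le C'|I|^{1/2}$.

Partition $I$ into the intervals $I_q=\{r\in I:2^q\le\varphi(r)<2^{q+1}\}$, $q\in\mathbb Z$. For $r\in I_q$, put $\delta=\delta(r)=r-\inf I_q$, which is positive for almost every $r$. We have

$$
\Phi(r+u)\ge\Phi(r)\ge\nu[0,\delta)\,\varphi(r)/2,
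$$

so the range $u<\delta$ contributes at most $2$ to $w(r)$. For $j\ge0$ and $2^j\delta\le u<2^{j+1}\delta$, we have

$$
\Phi(r+u)\ge\nu[0,2^{j-1}\delta)\,\varphi(r+2^{j-1}\delta),
$$

and this range has $\nu$-measure at most $C^2\nu[0,2^{j-1}\delta)$. Therefore

$$
w\le2+C^2\sum_{j\ge0}w_j,\qquad w_j(r)=\mathbf 1_{\{r+2^{j-1}\delta\in I\}}\frac{\varphi(r)}{\varphi(r+2^{j-1}\delta)}\le1 .
$$

If $r\in I_q$ and $w_j(r)>2^{-j}$, then $r+2^{j-1}\delta$ belongs to $I_q\cup\dots\cup I_{q+j}$. Consequently

$$
\delta(r)\le2^{1-j}\big(|I_q|+\dots+|I_{q+j}|\big).
$$

The right-hand side thus bounds the measure of the set of such $r\in I_q$. Summing over $q$ gives $|\{w_j>2^{-j}\}|\le2^{1-j}(j+1)|I|$. Hence

$$
\|w_j\|_{L_2(I)}\le\big(4^{-j}+2^{1-j}(j+1)\big)^{1/2}|I|^{1/2},
$$

and these bounds are summable in $j$. ■

### 4.2 Proof of Theorem 2.1

Say that level $l$ is *resolved* at $h$ if

$$
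K(s_{l,i}/h)\le\frac{\varepsilon_l}{16}K(r_{l,i}/h)\quad\text{for all }i\le N_l .
$$

**Choice of the radii.** We construct the blocks, the radii and a strictly decreasing sequence $b_l\to0$ such that

$$
\text{level $l$ is resolved at every }h\le b_l,\qquad \gamma_l:=K(d_l/b_{l+1})>0.\tag{4.2}
$$

Let $1/16\ge\tau_1>\tau_2>\cdots$ be powers of $1/2$. Each level receives a step $\sigma_l$. The steps of block $J_m$ are $\tau_m$, repeated $1/(16\tau_m)$ times, followed by $\tau_m/2,\tau_m/4,\dots,\tau_{m+1}$. Thus $\sigma_{l+1}\in\{\sigma_l,\sigma_l/2\}$ for all $l$, and the sum of the steps of each block lies in $[1/16,1/8]$. Put $d_1=1$ and

$$
d_{l+1}=d_le^{-\sigma_l},\qquad r_{l,i}=d_{l+1}e^{i\sigma_l/(N_l+1)},\qquad s_{l,i}=r_{l,i}e^{\sigma_l/(N_l+1)} .
$$

Then (2.2) holds and $d_l\to0$. Since $\beta_l\le2(d_l^2-d_{l+1}^2)$, the sum in (2.3) is at most $2(e^{1/4}-1)d_{e_m+1}^2$, so (2.3) holds too.

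If $K$ has unbounded support, any choice of the $\tau_m$ will do. Indeed, flatness shows that each level is resolved for all small $h$, and $\gamma_l>0$ automatically.

Suppose now that the support is bounded. For $l\in J_m$, the numbers $\varepsilon_l$ and $\theta_m=1-1/(4N_l+4)$ depend only on $m$. Since $1-e^{-u}\sim u$, flatness and monotonicity allow us to take $\tau_m$ so small that

$$
K(e^{-\theta_mu})\le\frac{\varepsilon_l}{16}K(e^{-u})\quad\text{for }0<u\le4\tau_m .
$$

Let $b_l=d_le^{3\sigma_l}$. This sequence decreases strictly to zero, and $b_{l+1}\ge d_le^{\sigma_l/2}$ gives $\gamma_l>0$. For $h\le b_l$, the number $u=\log(h/r_{l,i})$ is at most $4\sigma_l\le4\tau_m$. If $u\le0$, then $K(s_{l,i}/h)=0$. If $u>0$, then

$$
\log(h/s_{l,i})=u-\frac{\sigma_l}{N_l+1}\le\theta_mu .
$$

In both cases the required inequality holds, and (4.2) is proved.

**Choice of the masses.** Let $\omega_l=l/\varepsilon_l^2$. Choose the integers $M_l$ successively so that

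$$
M_l\ge\frac8{\varepsilon_l\gamma_l},\qquad M_l>\frac{\omega_{l+1}^2}{\underline p_l}.\tag{4.3}
$$

This is possible because $\underline p_l$ involves only $M_1,\dots,M_{l-1}$. If $\pi>1/2$, we also require $M_1>16/(\gamma_1(2\pi-1))$.

Given $n$, call a path $x$ *critical at level $l$* if $1/\omega_l<np_l(x)<\omega_l$. If $n\underline p_l<\omega_l$, then (4.1) and (4.3) give $np_{l+1}(y)<1/\omega_{l+1}$ for every path $y$. By induction, no path is then critical at any level greater than $l$. So at most one level $l(n)$ has critical paths. Any fixed level has none for large $n$, whence $l(n)\to\infty$ along those $n$ for which it exists.

Given the first $l-2$ letters, $p_l$ takes $N_{l-1}$ equally likely values, whose successive ratios exceed $\omega_l^2$. At most one of these values is critical. The random path is therefore critical with probability at most $1/N_{l(n)-1}$, which tends to zero.

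**The sample.** Fix a path $x$ that is critical at no level, and drop it from the notation. Let $\kappa$ be the last level with $np_\kappa\ge1$. Then $np_\kappa\ge\omega_\kappa$ and $np_{\kappa+1}\le1/\omega_{\kappa+1}$. Also, $\kappa\to\infty$ with $n$, uniformly in $x$.

For each $l\le\kappa$, consider three sets: $C_l$ and the sets of Lemma 4.3 (a) and (b). Let $\mathcal E$ be the event that each of them contains a number of sample points within $n\varepsilon_lp_l/16$ of its expectation, and that $C_{\kappa+1}$ contains no sample point. Each count at level $l$ has variance at most $np_l$. By Chebyshev's inequality and $p_{l+1}\le p_l/2$,

$$
\mathbf P(\mathcal E^c)\le\sum_{l\le\kappa}\frac{768}{n\varepsilon_l^2p_l}+np_{\kappa+1}\le\frac{1536}{n\varepsilon_\kappa^2p_\kappa}+\frac1\kappa\le\frac{1537}\kappa .
$$

The event $\mathcal E$ does not involve $h$. We work on it from now on.

**The vote.** Let $W_l(h)$ be the part of the sum in (1.1) that comes from $E_l$. If $l\le\kappa$ is resolved at $h$, Lemma 4.3 gives

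$$
W_l(h)\ge\Big(\frac{15}{16}-\frac18\Big)n\varepsilon_lp_lK(r_l/h)-2np_lK(s_l/h)\ge\frac12\,n\varepsilon_lp_lK(r_l/h).\tag{4.4}
$$

If $h\le b_\kappa$, all levels up to $\kappa$ are resolved, and they contain the whole sample. By (4.4), the sum in (1.1) is nonnegative, and it is positive unless all the weights vanish.

If $b_{l+1}<h\le b_l$ with $l<\kappa$, then $W_1,\dots,W_{l-1}$ are nonnegative and $W_l\ge n\varepsilon_lp_l\gamma_l/2$. The other sample points lie in $C_{l+1}$. Their number is at most $2np_l/M_l\le n\varepsilon_lp_l\gamma_l/4$, and their weights are at most one. So the sum in (1.1) is positive.

Together with Lemma 4.2, this proves the theorem with $h^*=b_1$.

**Large smoothing factors.** Assume $\pi>1/2$. Consider a set $D=E_1\cap B_{x,r}$ with $r\ge r_1$. As $x$ and $r$ vary, there are only finitely many such sets. Let $q$ be the probability that the random path lies in $D$.

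A random hub of a given generation $m\ge2$ lies in $D$ with the same probability $q$. A random hub of generation $1$ does so with probability at least $1-p_2\ge\max(q,1/2)$. Thus label $0$ has mass at least $\max(\pi q,\pi/4)$ in $D$, while label $1$ has mass $(1-\pi)q$. The difference is at least $(2\pi-1)/4$. With probability tending to one, label $0$ therefore has an excess of at least $n(2\pi-1)/8$ sample points in every such $D$.

On $E_1$, the weight $K(\rho(x,\cdot)/h)$ is a nonnegative combination of the indicators of these sets, with coefficients adding up to $K(r_1/h)$. Hence $W_1(h)\ge n\gamma_1(2\pi-1)/8$ for all $h\ge b_1$. For large $n$ we have $\kappa\ge2$, so the total weight of $C_2$ is at most $2n/M_1$, which is smaller. Thus $g_{n,h}(x)=0$ for all $h\ge b_1$ as well. ■

### 4.3 Proof of Theorem 2.2

Since $K$ is not heavy-tailed, $K(t)\to0$ as $t\to\infty$. We first show that, for every $N\ge1$ and $\varepsilon\in(0,1)$, there are numbers $0<t_1<t_1'\le t_2<\dots\le t_N<t_N'$ with

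$$
K(t_N)>0,\qquad K(t_i')\le\varepsilon K(t_i)\ \text{ for all }i,\qquad\sum_{i=1}^N(t_i'^{\,2}-t_i^2)\le t_1^2.\tag{4.5}
$$

If the support is bounded, then $K(1-)=0$. Take $t_1=3/4$ and choose $t_i'=t_{i+1}<1$ successively, close enough to $1$.

Suppose that the support is unbounded. If there are $N$ points $t$ with $K(t+)<\varepsilon K(t-)$, take short intervals $[t_i,t_i']$ around them. Otherwise, there is $t_0$ such that $K(t+)\ge\varepsilon K(t-)$ for all $t>t_0$. Since $K$ is positive and not heavy-tailed, $\liminf_{t\to\infty}K(\sqrt2\,t)/K(t)=0$. Choose $t_1>t_0$ with $K(\sqrt2\,t_1)<\varepsilon^{3N}K(t_1)$.

Given $t_i$, let $s=\inf\{t:K(t)\le\varepsilon K(t_i)\}$. Then $K(s+)\ge\varepsilon K(s-)\ge\varepsilon^2K(t_i)$, so we can choose $t_i'=t_{i+1}>s$ with

$$
\varepsilon^3K(t_i)\le K(t_i')\le\varepsilon K(t_i).
$$

It follows that $K(t_N')>K(\sqrt2\,t_1)$, hence $t_N'<\sqrt2\,t_1$. This proves (4.5).

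Now take the blocks $J_l=\{l\}$. Let $t_{l,i},t_{l,i}'$ satisfy (4.5) with $N=N_l$ and $\varepsilon=\varepsilon_l/16$. Put $\gamma_l=K(t_{l,N_l})$ and choose $M_l\ge8/(\varepsilon_l\gamma_l)$. Set $r_{l,i}=b_lt_{l,i}$ and $s_{l,i}=b_lt_{l,i}'$, where the $b_l$ are chosen successively so small that $b_l,d_l\le1/l$ and, for $l\ge2$,

$$
d_l<r_{l-1,1},\qquad K(r_{l-1,1}/b_l)\le\varepsilon_l\gamma_l\,\underline p_l/8 .
$$

Conditions (2.2) and (2.3) hold by (4.5), so Lemma 4.2 applies.

Let $h=b_l$, let $x$ be a path whose $l$-th letter is in arm $i$, and put $Q=\varepsilon_lp_l(x)K(t_{l,i})>0$. By Lemma 4.3, the integral of $K(\rho(x,\cdot)/h)$ over the points of label $0$ is at least $Q$. Among the points of label $1$:

- each of the two groups of paths in $E_l(x)$ contributes at most $Q/16$;
- $C_{l+1}(x)$ contributes at most $p_l(x)/M_l\le Q/8$;
- the complement of $C_l(x)$, which is empty if $l=1$, contributes at most $K(r_{l-1,1}/b_l)\le Q/8$.

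The summands in (1.1) thus have positive mean. By the law of large numbers and dominated convergence, $\mathbf P\{g_{n,b_l}(X)=0|Y=1\}\to1$ for each fixed $l$.

Choose $n_1<n_2<\cdots$ so that, for $n\ge n_l$, this probability is at least $1-1/l$ and $a_n\le b_l$. It remains to take $h_n=b_l$ for $n_l\le n<n_{l+1}$, and $h_n=a_n$ for $n<n_1$. ■

### 4.4 Proof of Proposition 2.1

Let $K(2t)\ge cK(t)$, and choose an integer $M$ with $\sum_{l\ge1}(cM)^{-l}<2\pi-1$. Let $\mathbf P\{Y=0\}=\pi$, and let $\xi_1,\xi_2,\dots$ be uniform on $\{1,\dots,M\}$, all these variables being independent. Let $X$ be the infinite word with letters $(Y,\xi_1),\xi_2,\xi_3,\dots$ Then $L^*=0$.

Attach disjoint subsets of $\mathbb R$ to the nonempty finite words, with measure $3\cdot4^{-l}$ for words of length $l$. Represent an infinite word by $2^{-1/2}\mathbf 1_V$, where $V$ is the union of the sets of its prefixes. Two words whose longest common prefix has length $l$ are then at distance $2^{-l}$. The resulting space is compact, and a ball of radius $h$ has diameter at most $h$. It is a differentiation set by the last step of the proof of Lemma 4.2.

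Fix $x$ with label $1$, and let $l_i$ be the length of its longest common prefix with $X_i$. Note that $l_i=0$ when $Y_i=0$. Since $K(2^{-l}/h)\le c^{-l}K(1/h)$, the sum in (1.1) is, for every $h$, at least

$$
K(1/h)\sum_{i=1}^n\big(1-2Y_i-c^{-l_i}\mathbf 1_{\{l_i\ge1\}}\big).
$$

The terms of the last sum do not depend on $h$ and have positive mean. The law of large numbers completes the proof. ■

### 4.5 Proof of Theorem 3.1

If $K$ is heavy-tailed, (i) fails by Proposition 2.1. If $K$ is neither heavy-tailed nor abrupt, apply Theorem 2.2 with $\mathcal F_k=\mathcal F$ and an admissible sequence $(a_n)$. The resulting sequence $(h_n)$ is admissible, so (i) fails again.

For the converse, put $e(h)=\sup_{r\le h}\int|A_r\eta-\eta|\,d\mu$, which tends to zero by (H2). An open ball is an increasing union of closed ones, so $e(h)$ also bounds the corresponding integral for open balls of radius at most $h$.

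Let $K$ have bounded support. For $v\in(0,1)$, the set $D_v=\{y:K(\rho(x,y)/h)>v\}$ is a ball with center $x$ and radius $t(v)h$, where $t(v)=\sup\{t:K(t)>v\}\in(0,1]$. Whether it is open or closed depends only on $v$. Since $K(\rho(x,\cdot)/h)=\int_0^1\mathbf 1_{D_v}\,dv$,

$$
|\eta_h(x)-\eta(x)|\le\int_0^1\frac{\mu(D_v)}{Z_h(x)}\Big|\frac1{\mu(D_v)}\int_{D_v}\eta\,d\mu-\eta(x)\Big|\,dv.\tag{4.6}
$$

If $K$ is abrupt, the infimum $c$ of its positive values is positive, and $Z_h(x)\ge c\mu(D_v)$ for all $v$. Hence $\int|\eta_h-\eta|\,d\mu\le e(h)/c$. Apply Lemma 4.4 with $b=h=h_n$, and let $n$ and then $k$ tend to infinity. ■

### 4.6 Proof of Theorem 3.2

Keep the notation of Section 4.5. Let $\nu$ be the distribution of $-\log t(v)$ when $v$ is uniform on $(0,1)$, so that $\nu[0,u)=K(e^{-u}+)$. Since $1-e^{-u}\ge(1-e^{-2u})/2$, condition (3.1) gives $K(e^{-u})\ge cK(e^{-2u})$. Taking one-sided limits, we see that $\nu$ satisfies the assumption of Lemma 4.5 with $C=1/c$.

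Fix $U>0$ and set

$$
I'=[\log(\lambda_0h_n),\log(\lambda_1h_n)],\qquad I=[\log(\lambda_0h_n)-U,\log(\lambda_1h_n)].
$$

The lengths of these intervals do not depend on $n$. For $x$ in the support of $\mu$, let

$$
\varphi(r)=\mu(B_{x,e^r}),\qquad f(r)=\mathbf 1_I(r)\,|A_{e^r}\eta(x)-\eta(x)| .
$$

Only countably many spheres centered at $x$ have positive mass. By Fubini's theorem, for almost every $z$ we may therefore treat all the balls in (4.6) as closed when $h=e^z$. For almost every $z\in I'$ this gives $Z_{e^z}(x)=\Phi(z)$ and

$$
|\eta_{e^z}(x)-\eta(x)|\le\frac1{\Phi(z)}\int f(z-u)\varphi(z-u)\,\nu(du)+\frac{\nu(U,\infty)}{\nu[0,U]} .
$$

The last term bounds the contribution of $u>U$, because $\varphi(z-u)\le\varphi(z-U)$ in that range, while $\Phi(z)\ge\nu[0,U]\,\varphi(z-U)$.

Integrate over $z\in I'$ using Lemma 4.5, and then over $x$ using Jensen's inequality. We obtain

$$
\int_{I'}\int|\eta_{e^z}-\eta|\,d\mu\,dz\le C'\,|I|\,e(\lambda_1h_n)^{1/2}+|I'|\,\frac{\nu(U,\infty)}{\nu[0,U]} .
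$$

Letting $n$ and then $U$ tend to infinity, and substituting $z=\log(\lambda h_n)$, we find that

$$
\int_{\lambda_0}^{\lambda_1}\int|\eta_{\lambda h_n}-\eta|\,d\mu\,d\lambda\to0 .
$$

Finally, for every $\lambda\in[\lambda_0,\lambda_1]$, Lemma 4.4 applies with $h=\lambda h_n$, $b=h_n$ and the constant $K(1/\lambda_0)>0$. Integrating its bound over $\lambda$, and letting $n$ and then $k$ tend to infinity, completes the proof. ■

## References

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification, *Annals of the Institute of Statistical Mathematics*, Vol. 58, pp. 619–633.

[2] Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension, *ESAIM: Probability and Statistics*, Vol. 10, pp. 340–355.

[3] Collins, B., Kumari, S. and Pestov, V.G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension, *ESAIM: Probability and Statistics*, Vol. 24, pp. 914–934.

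[4] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*, Springer–Verlag, New York.

[5] Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *Journal of Statistical Planning and Inference*, Vol. 23, pp. 71–82.

[6] Devroye, L. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *The Annals of Statistics*, Vol. 8, pp. 231–239.

[7] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, New York.

[8] Forzani, L., Fraiman, R. and Llop, P. (2012). Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions, *IEEE Transactions on Information Theory*, Vol. 58, pp. 6697–6708.

[9] Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces, *Journal of Machine Learning Research*, Vol. 22.

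[10] Pestov, V.G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III, arXiv:2512.17058.

[11] Preiss, D. (1979). Invalid Vitali theorems, in *Abstracta, 7th Winter School on Abstract Analysis*, pp. 58–60, Czechoslovak Academy of Sciences, Prague.

[12] Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *The Annals of Statistics*, Vol. 8, pp. 240–246.

[13] Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions, arXiv:2612.15441.
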